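\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Limits of Data Ordering in\\ Variable Metric Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the order of the data can improve the guarantees of variable metric stochastic gradient descent on smooth, strongly convex finite sums. Each step uses one sample, and the gains stay below a fixed cap. If the scaling matrices are only known to have eigenvalues between $m$ and $M>m$, then no order and no gain sequence improves on the worst-case rate $1/t$ of \citet{Sun09}. For $M\ge 2m$ their constant is also optimal up to an absolute factor. If the matrices converge at rate $t^{-\beta}$ with $0<\beta<1$, the best worst-case rate is $t^{-1-\beta}$. We find the exact minimax constant over problems of all sizes, and show that a growing shuffle buffer attains it. We also give an example where online BFGS with random reshuffling converges to the wrong point.
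\end{abstract}

\section{Introduction}

We first describe optimization over a finite data set, and the question that variable metrics raise there.

\subsection{Finite Data Sets}

Let $C(w)=\frac1n\sum_{i=1}^n C(w,i)$ be an average of losses on a Euclidean space, with minimizer $w^*$. We fix $0<\mu\le L$ and $\sigma>0$. A \emph{problem} consists of a starting point $w_1$ and losses that satisfy the following conditions:
\begin{description}
\setlength{\itemsep}{0pt}
\item[P.1] each $C(\cdot,i)$ has a Lipschitz gradient;
\item[P.2] $C$ is twice continuously differentiable and $\mu I\preceq\nabla^2C\preceq LI$;
\item[P.3] $\frac1n\sum_i\|\nabla C(w^*,i)\|^2\le\sigma^2$.
\end{description}
An \emph{order} is any sequence $i_1,i_2,\ldots$ in $\{1,\ldots,n\}$. We measure the error of an iterate $w_t$ by $\Delta_t=C(w_t)-C(w^*)$.

\subsection{Stochastic Gradient Descent with Variable Metrics}

We study the update
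\begin{equation}\label{eq:update}
w_{t+1}=w_t-a_tB_t\nabla C(w_t,i_t),
\end{equation}
with gains $a_t\ge0$ and symmetric positive definite matrices $B_t$ that are chosen before $i_t$ is revealed. For independent samples, \citet{BotLec05} obtained the rate $1/t$ when $B_t$ converges. \citet{Sun09} showed that convergence of $B_t$ can be replaced by the bounds $mI\prec B_t\prec MI$. With $\kappa=M/m$, their argument gives
\begin{equation}\label{eq:source}
\limsup_{t\to\infty}\,t\,\EE\Delta_t\le\frac{\kappa^2L\sigma^2}{2\mu^2}.
\end{equation}

They regard the rate $1/t$ as optimal for statistical reasons, and for a stream of fresh samples it is. On a finite data set those reasons no longer apply. If the metric is constant, simply cycling through the data gives $\Delta_t=O(1/t^2)$ \citep{Gur19}. One may therefore hope that a good order improves \eqref{eq:source} as well.

\subsection{Outline and Summary}

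We prove that the possible improvement is governed by the rate at which the metrics converge.

Suppose first that only the eigenvalue bounds are known. For each $\kappa>1$, Theorem~\ref{thm:bounded} gives two quadratic losses on $\R^3$ and a metric $B_t=B(w_t)$ such that
\[
\Delta_t\ \ge\ c\,\frac{(\kappa-1)^4}{\kappa^2}\cdot\frac{L\sigma^2}{\mu^2\,(t+30\kappa^2L/\mu)}
\]
with an absolute constant $c>0$. This holds at every time, for every order, and for all gains in $[0,1/(3\mu m)]$. The order and the gains may be chosen with full knowledge of the problem, the metric and the horizon. For $\kappa\ge2$ the bound matches \eqref{eq:source} in all parameters.

Suppose next that $\|B_t-I\|\le\epsilon_t=\epsilon t^{-\beta}$, where $0<\beta<1$ and $0<\epsilon\le\frac12$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the best asymptotic guarantee on $\EE\Delta_t$, among all orders and all gains in $[0,1/(3\mu)]$, is
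\begin{equation}\label{eq:gamma}
\Gamma\,\frac{\epsilon_t}{t},\qquad\text{where}\quad \Gamma=(1+\beta)\,\sigma^2\sqrt{L/\mu^3}.
\end{equation}
Here the worst case is taken over all such metrics, and over problems of every size and dimension. A shuffle buffer whose size is proportional to $t\epsilon_t$ attains \eqref{eq:gamma}. The two usual choices do not. With gains proportional to $1/t$, independent sampling cannot guarantee better than $t^{-1}$, and orders made of permutations cannot guarantee better than $t^{-2\beta}$.

Section~\ref{sec:examples} describes these orders and earlier work on them. Section~\ref{sec:theory} contains the main theorems. Section~\ref{sec:qn} treats online BFGS, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Examples}\label{sec:examples}

Three kinds of orders will be compared below.

\subsection{Independent Sampling}

Here the $i_t$ are independent and uniform, so the stochastic gradient is conditionally unbiased whatever $B_t$ is. Lower bounds that hold for all gain sequences are known for the Euclidean metric \citep{Ngu19}. \citet{Var26} prove lower bounds for a fixed preconditioner with prescribed gains. \citet{AnHuo26} study how quickly a variable preconditioner has to stabilize for the averaged iterates to obey the usual central limit theorem. These works do not optimize over the order.

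\subsection{Permutations}

A \emph{permutation order} consists of epochs of length $n$, each of which uses every sample once. In \emph{random reshuffling} the permutations are independent and uniform. Permutations can also be selected using observed gradients \citep{Lu22}.

The closest earlier lower bounds are those of \citet{Raj22} and \citet{Cha23}. They hold for arbitrary permutations, with the Euclidean metric and a constant gain. For convex losses, the bound of \citet{Cha23} has order $L\sigma^2/(\mu^2t^2)$. Theorem~\ref{thm:bounded} shows that a variable metric turns $t^2$ into $t$, even if it is arbitrarily close to the Euclidean one. It also allows arbitrary orders and varying gains.

\subsection{Shuffle Buffers}\label{sec:buffer}

Let $N_1\le N_2\le\cdots$ be positive integers. A \emph{shuffle buffer} reads from the cyclic stream $1,2,\ldots,n,1,2,\ldots$. Before step $t$ it is filled up to $N_t$ entries. One entry is then drawn uniformly, removed, and used as $i_t$. This is a standard component of input pipelines \citep{Mur21}. Our buffer eventually grows larger than the data set, but it only needs one counter for each sample.

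A small buffer keeps the sample counts balanced, which makes the next sample predictable. A large buffer does the opposite. This tension is familiar from the design of sequential experiments \citep{BlaHod57,Efr71}. In our setting the imbalance contributes an error of order $a_t^2N_t$. A metric that exploits the predictability contributes $\epsilon_t^2/N_t$. Balancing the two suggests the rate in \eqref{eq:gamma}.

\section{Stochastic Approximation Theory}\label{sec:theory}

We go beyond \citet{BotLec05} and \citet{Sun09} in two directions: a) for bounded scaling matrices we prove a lower bound that holds for every order; b) for convergent scaling matrices we find the minimax rate, its constant, and an order that attains it.

Both lower bounds use a convex potential. The metric makes the noise (nearly) tangent to its level sets, so every sample pushes the potential up at second order. This is a discrete It\^o correction that holds along each path, in the spirit of pathwise martingale inequalities \citep{BeiSio15}.

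\subsection{Preliminaries}

We write $\EE_t$ for the conditional expectation given everything before the draw of $i_t$, including $B_t$. Our upper bounds use the following classical fact.

\begin{lemma}[\citealp{Chu54}]\label{lem:chung}
Let $c>q>0$ and $d>0$. If $s_t\ge0$ and $s_{t+1}\le\big(1-\frac{c+o(1)}{t}\big)s_t+\frac{d+o(1)}{t^{1+q}}$, then $\limsup_t t^qs_t\le d/(c-q)$.
\end{lemma}

For instance, take independent samples and any $\eta>0$. Then $\EE_t\|\nabla C(w_t,i_t)\|^2\le(1+\eta)\sigma^2+O(\Delta_t)$, and the Taylor expansion used by \citet{Sun09} gives
\[
\EE\Delta_{t+1}\le\big(1-2\mu ma_t+O(a_t^2)\big)\EE\Delta_t+\tfrac12(1+\eta)LM^2\sigma^2a_t^2 .
\]
With $a_t=1/(\mu m(t+2))$, Lemma~\ref{lem:chung} yields \eqref{eq:source}. These gains obey the cap $1/(3\mu m)$.

Our lower bounds use a different recursion.

\begin{lemma}\label{lem:slow}
Let $V_1,\bar v,\chi>0$ with $\chi\bar v^2\le\frac15$. Suppose that $V_{t+1}\ge V_t/2$ for all $t$, and that $V_{t+1}\ge V_t(1-\chi V_t^2)$ whenever $V_t\le\bar v$. Then
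\[
V_t^{-2}\le\max(V_1^{-2},4\bar v^{-2})+3\chi t\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
If $V_t>\bar v$, then $V_{t+1}^{-2}\le4\bar v^{-2}$. Otherwise $V_{t+1}^{-2}\le V_t^{-2}+3\chi$, because $(1-s)^{-2}\le1+3s$ on $[0,\frac15]$. The claim follows by induction.
\end{proof}

In our examples, $u_1,\ldots,u_n\in\R^{n-1}$ are the unit vectors of a regular simplex. They satisfy
\begin{equation}\label{eq:simplex}
\sum_iu_i=0,\qquad \inner{u_i}{u_j}=-\frac1{n-1}\quad(i\ne j),\qquad \sum_iu_iu_i^T=\frac n{n-1}I .
\end{equation}
Given $x\in\R^{n-1}$, we write $e=x/\|x\|$, and we let $e=u_1$ if $x=0$.

\subsection{A Lower Bound for Updates with Bounded Scaling Matrices}

For $w=(x,z,y)\in\R^{n-1}\times\R^{n-1}\times\R$, consider the problem
\begin{equation}\label{eq:probA}
C(w,i)=\frac\mu2\|x\|^2+\frac L2\|z\|^2+\frac\mu2y^2+\sigma\inner{u_i}{x},\qquad w_1=(0,0,\sigma/\mu).
\end{equation}
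It satisfies P.1--P.3 with $w^*=0$. The noise enters through $x$ alone. Our metric copies it into the stiff variable $z$, and turns the motion of $z$ into a drift of $y$ away from the minimum.

\begin{theorem}\label{thm:bounded}
Let $n\ge2$, $0<m<M$ and $\kappa=M/m$. There is a symmetric matrix function $B(w)$, with $mI\prec B(w)\prec MI$ for all $w$, that has the following property. If \eqref{eq:update} is run on \eqref{eq:probA} with $B_t=B(w_t)$, any order, and any gains $0\le a_t\le1/(3\mu m)$, then
\[
\Delta_t\ \ge\ 5\cdot10^{-6}\,\frac{(\kappa-1)^4}{\kappa^2}\cdot\frac{L\sigma^2}{\mu^2\,(t+30\kappa^2L/\mu)}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{proof}
By rescaling the gains we may assume that $m=1$. Put
\[
\theta=\frac{\kappa-1}{10\kappa},\qquad\lambda=1+3\theta,\qquad\Lambda=\frac{\kappa-1}6 .
\]
Then $\theta<0.1$, $\lambda<1.3$ and $\Lambda/\theta=5\kappa/3>\lambda$.

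\emph{The potential.} For $r>0$ let
\[
\phi_r(z)=\max_{\|p\|\le1}\Big\{\inner pz-\frac r2\|p\|^2\Big\}
\]
be the Huber function. The maximum is attained at $p=z/\max(r,\|z\|)$. We have $0\le\phi_r(z)\le\|z\|$, and $\phi_r(z)$ is non-increasing in $r$. For $v>0$ define
\[
F_v(w)=y+\theta\|x\|+\theta\phi_{r(v)}(z),\qquad r(v)=\frac{4\mu v}{\theta L}.
\]
The function $v\mapsto F_v(w)-v$ is continuous and decreases strictly to $-\infty$. Let $V(w)$ be its zero, if it has one. By monotonicity,
\begin{equation}\label{eq:mono}
\text{if $F_v(w)\ge v'$ and $0<v'\le v$, then $V(w)$ exists and $V(w)\ge v'$.}
\end{equation}

\emph{The metric.} Where $V(w)$ does not exist, let $B(w)=\lambda I$. Otherwise let $v=V(w)$, $r=r(v)$ and $p=z/\max(r,\|z\|)$, and set
\[
B(w)=\lambda\begin{pmatrix}I&0&-\theta e\\0&I&-2\theta p\\-\theta e^T&-2\theta p^T&1\end{pmatrix}+\Lambda A^TA,
\qquad A=\begin{pmatrix}I&I&-\theta(e+p)\end{pmatrix}.
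\]
The eigenvalues of the first term lie between $\lambda(1-\sqrt5\,\theta)>1$ and $\lambda(1+\sqrt5\,\theta)\le1+6\theta$. Also $\|A\|^2\le2+4\theta^2\le2.04$. Since $6\theta+2.04\Lambda<\kappa-1$, we obtain $I\prec B(w)\prec\kappa I$.

The vector $\nu=(\theta e,\theta p,1)$ is a subgradient of $F_v$ at $w$, and $\inner\nu w-\theta r\|p\|^2/2=v$. Since $A\nu=0$, we have
\[
B(w)\nu=\lambda\,(0,-\theta p,\rho),\qquad \rho=1-\theta^2-2\theta^2\|p\|^2\in(0,1).
\]

\emph{One step.} The stochastic gradient at $w$ is $Y=(\mu x+\xi,Lz,\mu y)$, where $\|\xi\|=\sigma$. Let $w_+=w-aB(w)Y$. The rate of decrease
\[
P=\inner\nu{B(w)Y}=\lambda\big(\rho\mu y-\theta L\inner pz\big)
\]
does not depend on $\xi$. From $y+\theta\|x\|\le v$ and $\inner pz\ge0$ we get $P\le\lambda\mu v$. Convexity gives $F_v(w_+)\ge v-aP\ge v/2$. By \eqref{eq:mono}, $V(w_+)$ exists and is at least $v/2$. If $P\le0$, it is at least $v$.

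Now suppose that $P>0$ and $v\le\bar v:=\theta^2\sigma/(8\mu)$. Then $0<y\le v$ and $\theta\|x\|\le v$. Moreover,
\[
4\mu v\|p\|^2=\theta Lr\|p\|^2\le\theta L\inner pz<\mu v .
\]
Hence $\|p\|<\frac12$ and $z=rp$. It follows that
\[
\mu\|x\|\le\theta\sigma/8,\qquad L\|z\|\le\theta\sigma/4,\qquad 2\theta\mu y\le\theta\sigma/400 .
\]
The $z$-component of $B(w)Y$ is
\[
d=\lambda(Lz-2\theta\mu y\,p)+\Lambda\big(\xi+\mu x+Lz-\theta\mu y\,(e+p)\big).
\]
Using $\lambda\theta\le\Lambda$ and $\theta<0.1$, we find $\|d-\Lambda\xi\|\le0.3\Lambda\sigma$, so $\|d\|\ge0.7\Lambda\sigma$. The vector $h=-Pd/(\theta\|d\|^2)$ therefore satisfies
\[
\|h\|\le\frac{2\mu v}{\theta\Lambda\sigma}\le\frac12 .
\]
Thus $p+h$ is admissible in the maximum that defines $\phi_r(z-ad)$. This gives
\begin{align*}
F_v(w_+)&\ge\inner\nu{w_+}+\theta\inner h{z-ad}-\frac{\theta r}2\|p+h\|^2\\
&=v-aP-a\theta\inner hd+\theta\inner h{z-rp}-\frac{\theta r}2\|h\|^2
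\ =\ v-\frac{\theta r}2\|h\|^2 .
\end{align*}
The gain $a$ has cancelled. Since $\theta r/2=2\mu v/L$, we obtain
\[
F_v(w_+)\ge v(1-\chi v^2),\qquad\chi=\frac{8\mu^3}{L\theta^2\Lambda^2\sigma^2}.
\]
Here $\chi\bar v^2=9\mu/(200\kappa^2L)\le\frac15$, so \eqref{eq:mono} gives $V(w_+)\ge v(1-\chi v^2)$.

\emph{The rate.} We have $V(w_1)=\sigma/\mu\ge\bar v$. Lemma~\ref{lem:slow} now shows that
\[
V(w_t)^{-2}\le4\bar v^{-2}+3\chi t\le3\chi\,(t+30\kappa^2L/\mu).
\]
Also $V(w)\le y+\theta\|x\|+\theta\|z\|\le\sqrt{1.02}\,\|w\|$, so $\Delta_t\ge\mu V(w_t)^2/2.04$. The theorem follows from $\theta\Lambda=(\kappa-1)^2/(60\kappa)$ and $2.04\cdot3\cdot8\cdot60^2<2\cdot10^5$.
\end{proof}

\begin{remark}
The proof only uses that the noise lies in the $x$-block and has norm at least $\sigma$, and $B(w)$ does not depend on $\sigma$. By \eqref{eq:simplex}, every mini-batch of $b<n$ distinct samples has noise of squared norm $\sigma^2(n-b)/(b(n-1))$. The theorem therefore holds for such mini-batches, with this quantity in place of $\sigma^2$ in the bound.
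\end{remark}

\begin{remark}
Run \eqref{eq:probA} with a constant metric $mI\prec B\prec MI$, independent samples, and $a_t\sim\tau/t$ with $\tau=1/(\mu m)$. Write $B^{-1/2}w$ in an eigenbasis of $B^{1/2}(\nabla^2C)B^{1/2}$. The eigenvalues satisfy $\tau\lambda_j\ge1$, and the noise variances satisfy $\sum_j\sigma_j^2\le M\sigma^2$. Applying Lemma~\ref{lem:chung} to each coordinate gives
\[
\limsup_t\,t\,\EE\Delta_t\le\sum_j\frac{\lambda_j\tau^2\sigma_j^2}{2(2\tau\lambda_j-1)}\le\frac{\kappa\sigma^2}{2\mu}.
\]
The bound \eqref{eq:source} is larger by the factor $\kappa L/\mu$. For $\kappa\ge2$, Theorem~\ref{thm:bounded} shows that varying the metric does cost this factor, up to an absolute constant.
\end{remark}

\subsection{Asymptotic Rates for Convergent Scaling Matrices}

We now fix $0<\beta<1$ and $0<\epsilon\le\frac12$, and assume that
\begin{equation}\label{eq:eps}
\|B_t-I\|\le\epsilon_t=\epsilon t^{-\beta}
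\end{equation}
in the operator norm. Any other fixed positive definite limit reduces to $I$ by a linear change of variables. For $w=(x,y)\in\R^{n-1}\times\R$, consider the problem and the matrices
\begin{equation}\label{eq:probB}
C(w,i)=\frac L2\|x\|^2+\frac\mu2y^2+\sigma\inner{u_i}x,\qquad
B[b]=\begin{pmatrix}I&b\\b^T&1\end{pmatrix}.
\end{equation}
Note that $w^*=0$ and $\|B[b]-I\|=\|b\|$. The constant $\Gamma$ was defined in \eqref{eq:gamma}.

\begin{theorem}\label{thm:lower}
Let $\Gamma'<\Gamma$, let $n$ be sufficiently large, and start \eqref{eq:probB} at $w_1=(0,\sigma/\mu)$. There are a time $T_0$ and matrices $B_t$, depending only on $t$ and $w_t$ and satisfying \eqref{eq:eps}, such that for every order and all gains $0\le a_t\le1/(3\mu)$,
\[
\sum_{t\le T}\frac{\Delta_t}{\epsilon_t}\ge\Gamma'\log T\qquad\text{for all }T\ge T_0 .
\]
Consequently, $\limsup_t\,(t/\epsilon_t)\,\EE\Delta_t\ge\Gamma'$ for every random or adaptive choice of the order and of such gains.
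\end{theorem}

\begin{proof}
Fix $0<\eta\le1/20$ and assume that $n-1\ge2/\eta^3$. Put
\[
\gamma_t=(1-\eta)\epsilon_t,\qquad W_t=\|x_t\|+\frac{|y_t|}{\gamma_t},\qquad
W_t'=\|x_{t+1}\|+\frac{|y_{t+1}|}{\gamma_t},\qquad\bar v=\frac{\eta^3\sigma}{4L}.
\]
Call step $t$ \emph{near} if $W_t\le\bar v$. We drop the index $t$ while discussing a single step, and write $\omega=\mu|y|/\gamma\le\mu W$.

\emph{The metric.} The potential $W$ has no curvature along $e$, so we treat separately the samples that have a sizeable component in that direction. Let
\[
J=\{i:|\inner{u_i}e|>\eta\},\qquad s=\sum_{i\in J}u_i .
\]
By \eqref{eq:simplex} we have $\|s\|\le|J|\le2/\eta^2$, and hence
\begin{equation}\label{eq:J}
\inner s{u_i}\ge1-\eta\quad(i\in J),\qquad\inner s{u_i}\ge-\eta\quad(i\notin J).
\end{equation}
Let $\psi=2\omega s/\sigma$ at near steps and $\psi=0$ at all others. In both cases $\|\psi\|\le\eta$. With the convention $\operatorname{sgn}0=1$, define
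\[
B_t=B[b],\qquad b=-\operatorname{sgn}(y)\,\gamma\,(e+\psi).
\]
Then $\|b\|\le(1+\eta)\gamma\le\epsilon_t$, as required.

\emph{One step.} Let $i=i_t$ and $g=Lx+\sigma u_i$. The update reads
\[
x_+=x-ad,\qquad d=g-\mu|y|\gamma(e+\psi),\qquad
\operatorname{sgn}(y)\frac{y_+}\gamma=\frac{|y|}\gamma-a\big(\omega-\inner{e+\psi}g\big).
\]
We have $\inner eg\ge\inner ed$, and $\|x_+\|\ge\inner f{x_+}$ for every unit vector $f$. Therefore
\begin{equation}\label{eq:dual}
W'\ge W-(1-\inner fe)\|x\|+a\big(\inner{e-f}d-P\big),\qquad P=\omega-\inner\psi g .
\end{equation}
If the step is not near, then $P=\omega$. If it is near, then $L|\inner sx|\le\eta\sigma/2$. In that case \eqref{eq:J} gives $P\le0$ for $i\in J$, and $P\le(1+3\eta)\omega$ for $i\notin J$. Taking $f=e$ and using $a\mu\le\frac13$, we see that
\begin{equation}\label{eq:half}
W'\ge W/2\quad\text{at every step},
\end{equation}
and that $W'\ge W$ at a near step with $i\in J$.

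Consider a near step with $i\notin J$. Here $\|d-\sigma u_i\|\le LW\le\eta\sigma$, so $|\inner de|\le2\eta\sigma$. The component $d_\perp$ of $d$ orthogonal to $e$ thus has norm at least $(1-3\eta)\sigma$. Choose $\varphi\in[0,\pi/2]$ and $f$ by
\[
\sin\varphi=\frac{(1+3\eta)\,\omega}{(1-5\eta)\,\sigma}\le\eta,\qquad
f=e\cos\varphi-\frac{d_\perp}{\|d_\perp\|}\sin\varphi .
\]
Since $1-\cos\varphi\le\sin\varphi$, we get $\inner{e-f}d\ge(1-5\eta)\sigma\sin\varphi\ge P$. So \eqref{eq:dual} gives $W'\ge W-(1-\cos\varphi)\|x\|$. Now use $1-\cos\varphi\le\sin^2\varphi/(2-\eta)$ and $\omega\le\mu W$. We conclude that every near step satisfies
\[
W'\ge W(1-\zeta),\qquad\zeta=K_\eta\frac{\mu^2|y|\,\|x\|}{2\gamma\sigma^2},\qquad
K_\eta=\frac{2(1+3\eta)^2}{(2-\eta)(1-5\eta)^2}\le3 .
\]

We use this in two ways. First, at near steps $\zeta\le(\mu/\sigma)^2W^2\le\eta$. Since $W_{t+1}\ge W_t'$, Lemma~\ref{lem:slow} and \eqref{eq:half} yield
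\begin{equation}\label{eq:apriori}
W_t\ge c/\sqrt t\qquad\text{for all }t.
\end{equation}
The constant $c>0$, like all implied constants below, does not depend on the order or the gains. Second, $\Delta_t\ge\sqrt{L\mu}\,|y_t|\,\|x_t\|$ and $-\log(1-\zeta)\le\zeta/(1-\eta)$. Thus every near step satisfies
\begin{equation}\label{eq:price}
\log\frac{W_t}{W_t'}\le K_\eta'\,\frac{1+\beta}{2\Gamma}\cdot\frac{\Delta_t}{\epsilon_t},\qquad K_\eta'=\frac{K_\eta}{(1-\eta)^2}.
\end{equation}

\emph{Summation.} Let $V_t=\gamma_tW_t=|y_t|+\gamma_t\|x_t\|$. Since $\gamma_t/\gamma_{t+1}\le1+1/t$,
\begin{equation}\label{eq:ratio}
\frac{V_t}{V_{t+1}}=\frac{W_t}{W_t'}\Big(1+\frac{(\gamma_t-\gamma_{t+1})\|x_{t+1}\|}{V_{t+1}}\Big)
\le\frac{W_t}{W_t'}\Big(1+\frac{\|x_{t+1}\|}{t\,W_{t+1}}\Big)\le4 .
\end{equation}
Fix a large $T$ and put $R=\sum_{t\le T}\Delta_t/\epsilon_t$. We may assume that $R\le\Gamma\log T$. Let $U_t=\min_{j\le t}V_j$. From $V_j^2\le4\Delta_j/\mu$ we get $U_t^2\sum_{j\le t}\epsilon_j^{-1}\le4R/\mu$ for $t\le T$, and hence
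\begin{equation}\label{eq:record}
U_t^2=O(t^{-1-\beta}\log T)\qquad(t\le T).
\end{equation}

Let $t_1=\lceil(\log T)^{2/(1-\beta)}\rceil$. Suppose that $t_1\le t<T$ and $U_{t+1}<U_t$. Then $V_t\le4V_{t+1}\le4U_t$, so $W_t^2=O(t^{\beta-1}\log T)=O(1/\log T)$. For large $T$ the step is therefore near. Also $U_t/U_{t+1}\le V_t/V_{t+1}$. Combining \eqref{eq:apriori}, \eqref{eq:price} and \eqref{eq:ratio} gives
\[
\log\frac{U_t}{U_{t+1}}\le K_\eta'\,\frac{1+\beta}{2\Gamma}\cdot\frac{\Delta_t}{\epsilon_t}+O\Big(\frac{\|x_{t+1}\|}{\sqrt{t+1}}\Big).
\]
This inequality is trivial if $U_{t+1}=U_t$, so we may sum it over $t_1\le t<T$. By Cauchy--Schwarz and $\beta>0$,
\[
\sum_{t\le T}\frac{\|x_t\|}{\sqrt t}\le\Big(\sum_{t\le T}\frac{\|x_t\|^2}{\epsilon_t}\Big)^{1/2}\Big(\sum_{t\ge1}\frac{\epsilon_t}t\Big)^{1/2}=O(\sqrt{\log T}).
\]
On the other hand, \eqref{eq:apriori} and \eqref{eq:record} give $\log(U_{t_1}/U_T)\ge\frac{1+\beta}2\log T-O(\log\log T)$. It follows that
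\[
R\ge\frac\Gamma{K_\eta'}\log T-O(\sqrt{\log T}).
\]
Since $K_\eta'\to1$ as $\eta\to0$, a small $\eta$ proves the first claim. The second follows by taking expectations and comparing with $\sum_{t\le T}1/t$.
\end{proof}

The next theorem matches this bound with an order that never looks at a gradient or at the metric. Its proof removes the accumulated noise from the iterate, as in the perturbed state method \citep{KusYin03}.

\begin{theorem}\label{thm:upper}
Use the shuffle buffer of Section~\ref{sec:buffer}, with
\[
N_t=\lceil c_*\,t\,\epsilon_t\rceil,\qquad c_*=\frac2{1+\beta}\sqrt{\frac\mu L},\qquad a_t=\frac{1+\beta}{\mu(t+5)}\le\frac1{3\mu}.
\]
Then, for every problem satisfying P.1--P.3 and all symmetric matrices $B_t$ that satisfy \eqref{eq:eps} and are chosen before the draw of $i_t$,
\[
\limsup_{t\to\infty}\,\frac t{\epsilon_t}\,\EE\Delta_t\le\Gamma .
\]
\end{theorem}

\begin{proof}
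Assume that $w^*=0$, and put $H=\nabla^2C(0)$ and $\xi_i=\nabla C(0,i)$. Write $\|X\|_q=(\EE\|X\|^q)^{1/q}$ and $r_t=\sqrt{\epsilon_t/t}$. Implied constants may depend on the problem. Because $0<\beta<1$,
\[
a_t\sqrt{N_t}\asymp\epsilon_t/\sqrt{N_t}\asymp r_t,\qquad a_t=o(r_t),\qquad r_t=o(\epsilon_t),\qquad a_t\epsilon_t^2=o(r_t^2).
\]

\emph{The buffer.} Let $p_t\in\R^n$ be the conditional law of $i_t$, and let $\mathbf e_1,\ldots,\mathbf e_n$ be the standard basis. Put $D_t=\sum_{j<t}(\mathbf e_{i_j}-\one/n)$. By step $t$ the buffer has read $t-1+N_t$ entries of the cyclic stream. Their count vector is $(t-1+N_t)\one/n+f_t$, where $f_t$ is deterministic with entries in $[-1,1]$. Hence
\begin{equation}\label{eq:buffer}
p_t-\frac\one n=\frac{f_t-D_t}{N_t},\qquad
D_{t+1}=\Big(1-\frac1{N_t}\Big)D_t+\frac{f_t}{N_t}+(\mathbf e_{i_t}-p_t).
\end{equation}
By induction $\EE D_t$ has entries in $[-1,1]$, so $\EE p_t\to\one/n$. Moreover,
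\[
D_t-\EE D_t=\sum_{j<t}\pi_{jt}(\mathbf e_{i_j}-p_j),\qquad \pi_{jt}=\prod_{j<k<t}\Big(1-\frac1{N_k}\Big).
\]
Since $N_t$ is non-decreasing, $\sum_{j<t}\pi_{jt}^2\le N_t/(2-1/N_t)$. The terms $\mathbf e_{i_j}-p_j$ are bounded martingale differences, so the Azuma--Hoeffding inequality gives $\|D_t\|_q=O(\sqrt{N_t})$ for every finite $q$.

Let $G_t=\sum_{j<t}\xi_{i_j}$ and $\bar\xi_t=\EE_t\xi_{i_t}$. Since $\sum_i\xi_i=0$, these are the images of $D_t$ and $p_t-\one/n$ under the linear map $\mathbf e_i\mapsto\xi_i$. In particular, $\bar\xi_t=-G_t/N_t+O(1/N_t)$. By P.3 we have $\EE\|\xi_{i_t}\|^2\le\sigma^2+o(1)$. Orthogonality of martingale differences then gives
\begin{equation}\label{eq:G}
\EE\|G_t\|^2\le(1+o(1))\frac{\sigma^2N_t}2,\qquad\EE\|\bar\xi_t\|^2\le(1+o(1))\frac{\sigma^2}{2N_t}.
\end{equation}

\emph{The corrected iterate.} Put $v_t=w_t+a_tG_t$ and $\alpha_t=1-a_{t+1}/a_t=O(1/t)$. Then $v_{t+1}=v_t-a_tX_t$, where
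\[
X_t=(B_t-I)\xi_{i_t}+B_t\big(\nabla C(w_t,i_t)-\xi_{i_t}\big)+\alpha_t(G_t+\xi_{i_t}).
\]
By P.1 we have $\|X_t-\EE_tX_t\|=O(\epsilon_t+\|w_t\|)$. With $b_t=(B_t-I)\bar\xi_t$, we also have
\[
\EE_tX_t=\nabla C(w_t)+b_t+\alpha_tG_t+\delta_t,\qquad
\|\delta_t\|\le O\big(\epsilon_t+\|p_t-\one/n\|\big)\|w_t\|+O(1/t).
\]
The norm $\|w_t\|$ has a deterministic polynomial bound, since $1+\|w_{t+1}\|\le(1+O(1/t))(1+\|w_t\|)$. By \eqref{eq:buffer} and the moment bounds on $D_t$, the probability that $\|p_t-\one/n\|>N_t^{-1/4}$ decays faster than any power of $t$. Hence $\|\delta_t\|_4\le o(1)\|w_t\|_4+O(1/t)$. Each of $\|w_t-v_t\|_4$, $\|b_t\|_4$ and $\alpha_t\|G_t\|_4$ is $O(r_t)$.

\emph{The order of magnitude.} If $\EE(Z\mid U)=0$, then expanding the fourth power gives
\[
\EE\|U+Z\|^4\le\EE\big(\|U\|^4+8\|U\|^2\|Z\|^2+3\|Z\|^4\big)\le\big(\|U\|_4^2+4\|Z\|_4^2\big)^2 .
\]
Apply this with $U=\EE_tv_{t+1}$ and $Z=v_{t+1}-U$. Once $a_t\le1/L$, P.2 gives $\|v-a_t\nabla C(v)\|\le(1-\mu a_t)\|v\|$. For large $t$, the numbers $s_t=\|v_t\|_4$ therefore satisfy
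\begin{align*}
s_{t+1}^2&\le\big[(1-(\mu-o(1))a_t)s_t+O(a_tr_t)\big]^2+O\big(a_t^2(\epsilon_t^2+s_t^2)\big)\\
&\le(1-\tfrac32\mu a_t)s_t^2+O(a_tr_t^2).
\end{align*}
Lemma~\ref{lem:chung}, with $q=1+\beta$ and $c=\frac32q$, shows that $\|v_t\|_4$ and $\|w_t\|_4$ are $O(r_t)$.

The Hessian is bounded and continuous, and $w_t\to0$ in probability. Taylor's theorem and Cauchy--Schwarz thus give $\|\nabla C(w_t)-Hw_t\|_2=o(r_t)$ and
\begin{equation}\label{eq:taylor}
\EE\Delta_t=\tfrac12\EE\inner{w_t}{Hw_t}+o(r_t^2).
\end{equation}
It follows that
\begin{equation}\label{eq:drift}
\EE_tX_t=Hv_t+b_t+(\alpha_tI-a_tH)G_t+\delta_t',\qquad\|\delta_t'\|_2=o(r_t).
\end{equation}
We also have $\|\EE_tX_t\|_2=O(r_t)$ and $\|X_t\|_2=O(\epsilon_t)$.

\emph{Decorrelation.} The matrices $Q_t=\EE(v_tG_t^T)$ satisfy
\begin{align*}
Q_{t+1}&=Q_t+\EE(v_t\bar\xi_t^{\,T})-a_t\EE\big((\EE_tX_t)G_t^T\big)-a_t\EE(X_t\xi_{i_t}^T)\\
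&=(1-1/N_t)Q_t+O(r_t/N_t+a_t\epsilon_t).
\end{align*}
The error term is $o(\epsilon_t/N_t)$, and $\epsilon_t/\epsilon_{t+1}=1+o(1/N_t)$. So $k_t=\|Q_t\|/\epsilon_t$ eventually satisfies $k_{t+1}\le(1-\frac1{2N_t})k_t+o(1/N_t)$. Since $\sum_t1/N_t=\infty$, we get $k_t\to0$. Consequently,
\begin{equation}\label{eq:cross}
\EE\inner{v_t}{A_tG_t}=o(r_t^2)\qquad\text{for all deterministic matrices }A_t=O(1/t).
\end{equation}

\emph{The constant.} Let $\mathcal E_t=\frac12\EE\inner{v_t}{Hv_t}$. By \eqref{eq:drift} and \eqref{eq:cross},
\[
\mathcal E_{t+1}=\mathcal E_t-a_t\EE\big(\|Hv_t\|^2+\inner{Hv_t}{b_t}\big)+o(a_tr_t^2).
\]
We have $-\inner{Hv_t}{b_t}\le\frac14\|Hv_t\|^2+\|b_t\|^2$ and $\EE\|Hv_t\|^2\ge2\mu\mathcal E_t$. Together with \eqref{eq:G}, this gives
\[
\mathcal E_{t+1}\le(1-\tfrac32\mu a_t)\mathcal E_t+\Big(\frac{\sigma^2}{2c_*}+o(1)\Big)a_tr_t^2 .
\]
Lemma~\ref{lem:chung} yields $\limsup_t\mathcal E_t/r_t^2\le\sigma^2/(\mu c_*)$. Finally, substitute $w_t=v_t-a_tG_t$ into \eqref{eq:taylor}. By \eqref{eq:cross} we obtain $\EE\Delta_t\le\mathcal E_t+\frac L2a_t^2\EE\|G_t\|^2+o(r_t^2)$, and \eqref{eq:G} gives
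\[
\limsup_t\frac{\EE\Delta_t}{r_t^2}\le\frac{\sigma^2}{\mu c_*}+\frac{(1+\beta)^2L\sigma^2c_*}{4\mu^2}=\frac\Gamma2+\frac\Gamma2 .\qedhere
\]
\end{proof}

\subsection{Rates of the Usual Orders}

For $0<\beta<1$, both $1/t$ and $\epsilon_t^2$ are of larger order than $\epsilon_t/t$. The following statement therefore shows that the first two examples of Section~\ref{sec:examples} are suboptimal. Here we also allow $\beta=0$.

\begin{proposition}\label{prop:usual}
Consider \eqref{eq:probB} with $n\ge2$, $x_1\ne0$ and deterministic gains.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item With independent sampling and $B_t=I$, we have $\liminf_t t\,\EE\Delta_t>0$.
\item Suppose that $ta_t\to\tau\in(0,\infty)$. There are matrices $B_t$, depending only on earlier samples and satisfying \eqref{eq:eps}, such that $\limsup_t\EE\Delta_t/\epsilon_t^2>0$ for every random or deterministic permutation order. If $\beta=0$, no such run converges to $w^*$.
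\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, $s_t=\EE\|x_t\|^2$ satisfies $s_{t+1}=(1-La_t)^2s_t+a_t^2\sigma^2$. Minimizing over $a_t$ gives $1/s_{t+1}\le1/s_t+L^2/\sigma^2$, which proves the claim.

In the second case, the last sample of each epoch is determined by the earlier ones. Use $B_t=B[-\epsilon_tu_{i_t}]$ at those steps, and $B_t=I$ at all others. Then
\[
y_{t+1}-y_t\ge\sigma a_t\epsilon_t\,1_{\{n\text{ divides }t\}}-2La_t\|w_t\| .
\]
Summing from $t$ to $2t-1$ shows that, for some $c>0$ and all large $t$, every run satisfies
\[
\|w_t\|+\|w_{2t}\|+2L\sum_{j=t}^{2t-1}a_j\|w_j\|\ge c\,\epsilon_t .
\]
Thus neither $\|w_t\|$ nor $\EE\|w_t\|$ can be $o(\epsilon_t)$.
\end{proof}

\section{Quasi-Newton Methods}\label{sec:qn}

The metrics above were designed to be unfavorable. A dependence between the metric and the next sample also arises in the online BFGS and LBFGS methods of \citet{Sch07}, which are the main application in \citet{Sun09}. A related effect is known for RMSprop and Adam, which under reshuffling may only reach a neighborhood of the solution \citep{Shi21,Zha22}.

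Online (L)BFGS takes both gradients of a secant pair from the same sample. In one dimension the latest secant equation determines the scaling. For quadratic losses with curvatures $h_i$, both methods therefore reduce to \eqref{eq:update} with
\begin{equation}\label{eq:obfgs}
B_{t+1}=\omega_{i_t},\qquad\omega_i=\frac1{h_i+\lambda}+\gamma .
\end{equation}
Here $\lambda\ge0$ is the trust region parameter, and $\gamma\ge0$ is the eigenvalue floor proposed by \citet{Sun09}. These scalings are bounded above and away from zero, so the convergence theory for independent samples applies to them.

\begin{proposition}
Let $C(w,1)=\frac12(w-2)^2$ and $C(w,2)=(w+1)^2$, so that $w^*=0$. Take $w_1\in(-1,2)$, $B_1>0$, and gains $a_t=\tau/(t+t_0)$ with $\tau>0$ and $t_0\ge2\tau\max(B_1,\omega_1)$. Under random reshuffling, the method \eqref{eq:obfgs} converges almost surely to
\[
w_\infty=-\frac{4(\omega_1-\omega_2)}{7\omega_1+5\omega_2}\ne w^* .
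\]
For $\lambda=\gamma=0$ the limit is $-4/19$.
\end{proposition}

\begin{proof}
Here $h_1=1$ and $h_2=2$, so $\omega_1>\omega_2$. Put $k_t=B_th_{i_t}$. Since $0<a_tk_t<1$, the iterates stay in $(-1,2)$. No step vanishes, so all secant updates are defined.

Within an epoch the two samples differ. Across an epoch boundary they are independent and uniform. By the law of large numbers, the pair $(i_{t-1},i_t)$ takes each of the values $(1,2)$ and $(2,1)$ with frequency $3/8$, and each of $(1,1)$ and $(2,2)$ with frequency $1/8$. Thus $S_t=\sum_{j<t}B_j\nabla C(w_\infty,i_j)$ satisfies, almost surely,
\[
\frac{S_t}t\to\frac{(\omega_1+3\omega_2)(w_\infty-2)+2(3\omega_1+\omega_2)(w_\infty+1)}8=0 .
\]
For $v_t=w_t-w_\infty+a_tS_t$ we obtain
\[
v_{t+1}=(1-a_tk_t)v_t+a_t^2k_tS_t+(a_{t+1}-a_t)S_{t+1}=(1-a_tk_t)v_t+o(a_t).
\]
The $k_t$ are bounded away from zero and $\sum_ta_t=\infty$. Hence $v_t\to0$, and so $w_t\to w_\infty$.
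\end{proof}

\section{Conclusion}\label{sec:conclusion}

With independent samples, the rate $1/t$ holds whether or not the metrics converge. When the order of a finite data set can be chosen, their convergence matters. For smooth, strongly convex sums and capped gains, eigenvalue bounds alone guarantee nothing better than $1/t$. Convergence of the metrics at rate $t^{-\beta}$, $0<\beta<1$, improves the best guarantee by exactly the factor $t^{-\beta}$, and a shuffle buffer achieves this with the optimal constant.

The lower bounds limit what can be deduced from these assumptions about the iterates of \eqref{eq:update}. A particular rule for $B_t$ may do better, and we have not considered averaging, momentum or variance reduction. The exact constant for a fixed $n$ remains open, as does the sharp dependence on $\kappa$ as $\kappa\to1$ for metrics that do not converge.

\end{document}
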